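# Minimax Growth of Multiplicative Systems under Distributional Ambiguity: A Fisher Information Law and the Limits of Periodic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a continuous-time multiplicative system whose disturbance has known quadratic variation and an arbitrary, path-dependent drift. The only other information is that, for finitely many horizons $n$, the long-run distribution of the $n$-period disturbance lies in a given ambiguity set, such as a Wasserstein ball. We determine the largest growth rate that any causal controller can guarantee almost surely. It equals a minimum entropy rate, and an event-triggered sample-and-hold controller attains it. Our main theorem evaluates this rate for one horizon: in every dimension, it lies between $1/14$ and $1/2$ times the least relative Fisher information in the ambiguity set. For a 2-Wasserstein ball around arbitrary data, the rate is then governed by the time a Gaussian smoothing flow takes to leave the ball. For several horizons, a finite-dimensional convex program yields moving-average controllers and is exact for Gaussian centers. Finally, with one horizon, no controller with deterministic sampling times can exceed the static sampled-data value, however fast it samples. That value can be zero while the minimax rate is arbitrarily large.

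## 1. Introduction

This paper asks how much growth a controller can guarantee when it knows approximately how a multiplicative disturbance is distributed over a few horizons, but has no model of its serial dependence.

The question arises from the sampled-data framework of Hsieh [14]. There, a Wasserstein ball is built for the $n$-period disturbance at each candidate sampling period $n$. The controller selects one period and one allocation, and the resulting static value is a floor for long-run growth. It remains to ask whether another controller could guarantee more from the same balls, and which feature of the balls determines the best guarantee.

We answer both questions for logarithmic growth, with portfolio control as the running example. Unlike [14], we ignore friction and assume that the instantaneous covariance is known.

### 1.1. Motivation and Literature Review

**Distributional Ambiguity.** Robust versions of Kelly's problem [16] have been developed for moment sets [22] and for Wasserstein balls [14, 18]. These works assume serially uncorrelated returns or optimize a constant allocation. We impose neither restriction.

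**Robust Long-Run Growth.** The closest earlier result is due to Kardaras and Robertson [15]; see [3] for a recent extension. They also take the instantaneous covariance as known. Their second input is the invariant density of the *price level*, and for constant covariance their value is one eighth of its Fisher information. Our input concerns *returns*, so prices need not be recurrent. The windowed return is not Markov, and the Dirichlet-form formula behind their result is not available.

**Overlapping Windows.** The variance-ratio test [20] compares returns across horizons, and Dao et al. [7] relate such variance differences to trend-following profits. The mathematical object behind our problem is the occupation measure of the Slepian process $B_{t+1}-B_t$ [24], where $B$ is a Brownian motion. Its large deviations belong to the theory of Donsker and Varadhan [8] and were studied by León and Rouault [17]. Quadratic functionals of Gaussian processes are treated in [4]. To our knowledge, no two-sided Fisher information estimate of the rate function was previously known.

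**Time-Triggered and Event-Triggered Sampling.** For known scalar models, event-triggered control improves on periodic control by a constant factor [2, 9]. Under the ambiguity considered here, the gap is unbounded and persists as the sampling period tends to zero.

### 1.2. Contributions

*The Exact Minimax Rate:* For any finite set of horizons, the best guaranteed rate is a minimum entropy rate. An event-triggered controller attains it (Theorem 3.1).

*A Dimension-Free Fisher Information Law:* For one horizon, the least relative Fisher information in the ambiguity set determines this rate within a factor of seven (Theorem 3.3). This is our main result. Corollary 3.5 makes it explicit for 2-Wasserstein balls with arbitrary centers.

*An Exact Convex Formulation:* For several horizons, a finite-dimensional convex program certifies moving-average controllers. It has no gap when the centers are Gaussian (Theorem 3.6).

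*A Ceiling for Time-Triggered Control:* For one horizon, the static value of [14] bounds the guarantee of every controller with deterministic sampling times (Theorem 3.7).

Section 2 formulates the problem and Section 3 proves the results. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $W_p$ for the $p$-Wasserstein metric, and $d_{\rm BL}$ for the bounded Lipschitz metric. Relative entropy is denoted by $H(\cdot\,|\,\cdot)$. We repeatedly use the entropy inequality
$$\mathbb E_P[\Psi]\le H(P|Q)+\log\mathbb E_Q[e^\Psi].\tag{2.1}$$

Let $\gamma_n$ be the centered Gaussian law on $\mathbb R^d$ with covariance $nI$. If $\nu=\rho\gamma_n$ with $\sqrt\rho$ in the Sobolev space $H^1(\gamma_n)$, its *relative Fisher information* is
$$\mathcal I_n(\nu):=\int|\nabla\log\rho|^2\,d\nu .$$
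Otherwise $\mathcal I_n(\nu):=\infty$. Integration by parts gives the standard variational formula
$$\mathcal I_1(\nu)=\sup_{b\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\int f_b\,d\nu,\qquad f_b(x):=2\big(x\cdot b(x)-\operatorname{div}b(x)\big)-|b(x)|^2.\tag{2.2}$$

### 2.2. Multiplicative Dynamics and Controllers

Let $X$ be the canonical process on continuous $\mathbb R^d$-valued paths starting at zero, and let $\mathbb W$ be Wiener measure. A *model* is a law $P$ that is absolutely continuous with respect to $\mathbb W$ on every finite time interval. The law of
$$X_t=B_t+\int_0^t m_s\,ds\tag{2.3}$$
is a model whenever $B$ is a Brownian motion and $m$ is adapted and almost surely locally square integrable [19, Chapter 7]. We augment the filtration $(\mathcal F_t)$ by the finite-horizon $\mathbb W$-null sets, which are null under every model.

Fix an invertible matrix $\sigma$. There are $d$ risky assets with prices $Y^i$ satisfying $dY^i/Y^i=(\sigma\,dX)_i$, and there is cash. A *controller* is a predictable, locally square integrable process $\theta$ of share holdings. Its state is $V=1+\int\theta\cdot dY$, and it is *viable* if $V$ stays positive almost surely. With weights $w_i=\theta_iY^i/V$ and control $u=\sigma^\top w$,
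$$\log V_T=\int_0^Tu_t\cdot dX_t-\frac12\int_0^T|u_t|^2dt.\tag{2.4}$$

A controller is *event-triggered* if $\theta$ is held constant between consecutive stopping times $t_k\uparrow\infty$. It is *time-triggered* if the $t_k$ are deterministic. In both cases, the holdings may depend on the entire past.

### 2.3. Multi-Horizon Ambiguity

Let $\mathcal N\subset(0,\infty)$ be a finite set of horizons with largest element $N$. The $n$-period disturbance and the empirical distribution of its overlapping samples are
$$\mathcal X_{t,n}:=X_{t+n}-X_t,\qquad L_{T,n}:=\frac1{T-n}\int_0^{T-n}\delta_{\mathcal X_{t,n}}\,dt .$$
The corresponding log-return is $r_n(\mathcal X_{t,n})$, where $r_n(x):=\sigma x-\frac n2\operatorname{diag}(\sigma\sigma^\top)$.

For each $n\in\mathcal N$, let $\mathcal B_n$ be a nonempty, convex, weakly closed set of laws for $\mathcal X_{t,n}$. This includes Wasserstein balls of any order, whether they are specified for log-returns or for simple returns.

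**Definition 2.1 (Consistency).** A model $P$ is *consistent* if $d_{\rm BL}(L_{T,n},\mathcal B_n)\to0$ almost surely for each $n\in\mathcal N$.

Every model with stationary ergodic increments whose $n$-period laws lie in the sets $\mathcal B_n$ is consistent. Stationarity is not required, however.

**Problem 2.2 (Minimax Growth).** The *guaranteed rate* of a viable controller is
$$g(\theta):=\inf_{P\text{ consistent}}\ \operatorname*{ess\,inf}_P\ \liminf_{T\to\infty}\frac1T\log V_T .$$
Determine $g^*:=\sup_\theta g(\theta)$. Throughout, $\inf\emptyset=\infty$.

### 2.4. Entropy Rate

Let $\mathcal S$ be the set of path laws with stationary increments. For $P\in\mathcal S$, let $\nu_n^P$ be the law of $X_n$. For any path law $P$, let $H_T(P)$ be its entropy relative to $\mathbb W$ on $[0,T]$.

**Lemma 2.3 (Entropy Rate).**

(i) *For $P\in\mathcal S$, the limit $h(P):=\lim_T H_T(P)/T$ exists and equals $\sup_TH_T(P)/T$. The function $h$ is convex.*

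(ii) *For finite $r$, the set $\{P\in\mathcal S:h(P)\le r\}$ is weakly compact.*

(iii) *Suppose that the increments of a process over consecutive blocks of length $\Delta$ form a stationary sequence. Suppose also that the first $K$ blocks have relative entropy at most $C+K\Delta r$ for all $K$. Then shifting time by an independent uniform variable on $[0,\Delta]$ gives a law in $\mathcal S$ with $h\le r$.*

*Proof.* Relative entropy with respect to a product measure is superadditive, so $H_{T+T'}\ge H_T+H_{T'}$ on $\mathcal S$. Fekete's lemma and convexity of $H_T$ give (i).

By (i), the set in (ii) is defined by $H_T\le rT$ for all $T$. Entropy sublevel sets are weakly compact on each finite interval, and $\mathcal S$ is weakly closed. This proves (ii).

In (iii), an interval of length $T$ meets at most $T/\Delta+2$ blocks. Data processing and convexity give $H_T\le C+(T+2\Delta)r$. ∎

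## 3. Theoretical Results

### 3.1. The Exact Minimax Rate

The first theorem reduces the control problem to an entropy problem. Its proof combines the classical entropy method for large deviations [8] with Ville's idea of betting on improbable events [26].

**Theorem 3.1 (Minimax Growth Rate).** *We have*
$$g^*=h^*:=\inf\{h(P):P\in\mathcal S,\ \nu_n^P\in\mathcal B_n\text{ for all }n\in\mathcal N\}.$$
*A viable event-triggered controller attains $g^*$.*

*Proof.* *Step 1: upper bound.* Let $P^*$ be feasible with $h(P^*)<\infty$. Form $P$ by concatenating independent blocks of lengths $1,2,3,\dots$, where block $j$ has the law of $P^*$ on $[0,j]$. Then $P$ is a model, and $H_{T_J}(P)\le T_Jh(P^*)$ at the times $T_J=J(J+1)/2$.

Let $f$ be bounded and continuous. The integrals of $f(\mathcal X_{t,n})$ over windows inside block $j\ge n$ are independent across $j$. They are $O(j)$ and have mean $(j-n)\int f\,d\nu_n^{P^*}$. Since $\sum_j j^2/T_j^2<\infty$, Kolmogorov's strong law applies. Windows crossing a block boundary have vanishing frequency. Hence $L_{T,n}\to\nu_n^{P^*}$ weakly almost surely, and $P$ is consistent.

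For a viable controller, $V$ is a positive $\mathbb W$-local martingale, so $\mathbb E_{\mathbb W}V_T\le1$. By (2.1),
$$\mathbb E_P\log(1+V_{T_J})\le T_Jh(P^*)+\log2 .$$
Fatou's lemma gives $g(\theta)\le h(P^*)$. Thus $g^*\le h^*$.

*Step 2: a probability estimate.* For integers $T>N$ and $j\ge1$, let
$$E_{T,j}:=\{d_{\rm BL}(L_{T,n},\mathcal B_n)\le1/j\text{ for all }n\in\mathcal N\}.$$
We claim that for each $r<h^*$ there is a $j$ such that $\mathbb W(E_{T,j})\le e^{-rT}$ for all large $T$.

Otherwise, there are integers $T(j)\to\infty$ such that $Q_j:=\mathbb W(\cdot\,|E_{T(j),j})$ has relative entropy less than $rT(j)$. Concatenate independent copies of $Q_j$ on $[0,T(j)]$. Lemma 2.3(iii) gives $P_j\in\mathcal S$ with $h(P_j)\le r$.

The law $\nu_n^{P_j}$ is within total variation $n/T(j)$ of $\mathbb E_{Q_j}L_{T(j),n}$. By convexity, the latter is within $d_{\rm BL}$-distance $1/j$ of $\mathcal B_n$. By Lemma 2.3(ii), the sequence $P_j$ has a limit point with $h\le r$. This limit point is feasible, contradicting $r<h^*$.

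*Step 3: an optimal controller.* Choose weights $c_{T,j}$ proportional to $(Tj)^{-2}$ with sum $1/2$, and set
$$V_t:=\frac12+\sum_{T,j}c_{T,j}\frac{\mathbb W(E_{T,j}\mid\mathcal F_t)}{\mathbb W(E_{T,j})},$$
reading $0/0$ as $1$. This is a $\mathbb W$-martingale with $V_0=1$ and $V\ge1/2$. By martingale representation, it is the state of a viable controller $\theta$.

Take $r$ and $j$ as in Step 2. Under a consistent model, $E_{\lfloor t\rfloor,j}$ occurs for all large $t$, almost surely. Therefore $V_t\ge c_{\lfloor t\rfloor,j}e^{r\lfloor t\rfloor}$ eventually. Hence $g(\theta)\ge h^*$.

*Step 4: sample-and-hold implementation.* Fix an interval $[i,i+1]$, $i\ge0$, and put $\eta_i=2^{-i-3}$. Integrals of step processes with deterministic jump times approximate any stochastic integral uniformly in probability. We can therefore choose such processes $\theta^{(j)}$, $j\ge1$, whose errors $e^{(j)}_t:=\int_i^t(\theta^{(j)}-\theta)\cdot dY$ satisfy
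$$\mathbb W\big(\operatorname{osc}_{[i,i+1]}e^{(j)}\ge\eta_i2^{-j}\big)\le2^{-j}.$$
Start with $\theta^{(1)}$. Switch from $\theta^{(j)}$ to $\theta^{(j+1)}$ when $e^{(j)}$ has moved by $\eta_i2^{-j}$ since $\theta^{(j)}$ was activated.

By the Borel–Cantelli lemma, there are finitely many switches. The error accumulated on the interval is at most $\eta_i$. The resulting event-triggered controller thus has state $V'\ge V-1/4\ge V/2$ at all times. ∎

### 3.2. The Fisher Information Law

Theorem 3.1 still involves an optimization over processes. We now reduce it, up to universal constants, to an optimization over $\mathcal B_n$.

The key estimate adapts the forward–backward decomposition of Lyons and Zheng [21] to the Slepian process. The failure of the Markov property produces a remainder, which we control without loss in the dimension.

**Lemma 3.2 (Exponential Inequality).** *Let $S_t:=X_{t+1}-X_t$. For every $d$ and every $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,*
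$$\mathbb E_{\mathbb W}\exp\Big(\frac17\int_0^1f_b(S_t)\,dt\Big)\le1 .$$

*Proof.* We work under $\mathbb W$. On $[0,1]$, the process $S$ is centered Gaussian, with covariance $(1-|t-s|)I$ and quadratic variation $2tI$.

*Step 1: two martingales.* Let $s\le t\le t'\le1$. The increment $S_s-S_0$ is uncorrelated with both $S_0+S_t$ and $S_{t'}-S_t$. Moreover,
$$\operatorname{Cov}(S_0+S_t)=2(2-t)I,\qquad\operatorname{Cov}(S_{t'}-S_t,\,S_0+S_t)=-2(t'-t)I .$$
Gaussian conditioning gives
$$\mathbb E[S_{t'}-S_t\mid S_s,\ s\le t]=-(t'-t)\frac{S_0+S_t}{2-t}.$$
It follows that $(S_0+S_t)/(2-t)$ is a martingale in the filtration of $S$, and hence so is
$$U_t:=S_t-S_0+\int_0^t\frac{S_0+S_s}{2-s}\,ds .$$
The reversed process $\tilde S_t:=S_{1-t}$ has the same law as $S$. Define $\tilde U$ from $\tilde S$ in the same way, and put
$$A:=\int_0^1b(S_t)\cdot dU_t,\qquad\tilde A:=\int_0^1b(\tilde S_t)\cdot d\tilde U_t,\qquad Q:=\int_0^1|b(S_t)|^2dt .$$
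Both stochastic integrals have quadratic variation $2Q$. The exponential martingale and the Cauchy–Schwarz inequality give, for all real $\lambda$,
$$\mathbb E\exp\big(\lambda(A+\tilde A)/2-\lambda^2Q\big)\le1.\tag{3.1}$$

*Step 2: the decomposition.* Adding forward and backward Riemann sums yields
$$\int_0^1b(S)\cdot dS+\int_0^1b(\tilde S)\cdot d\tilde S=-2\int_0^1\operatorname{div}b(S_t)\,dt .$$
The drift terms in $A+\tilde A$ add up to
$$\int_0^1b(S_t)\cdot\Big(\frac{S_0+S_t}{2-t}+\frac{S_1+S_t}{1+t}\Big)dt=2\int_0^1b(S_t)\cdot(S_t+\zeta_t)\,dt,$$
where
$$\zeta_t:=\frac{S_0-(1-t)S_t}{2(2-t)}+\frac{S_1-tS_t}{2(1+t)} .$$
Therefore
$$\Psi:=\int_0^1\big(S_t\cdot b(S_t)-\operatorname{div}b(S_t)\big)dt=\frac{A+\tilde A}2+R,\qquad R:=-\int_0^1b(S_t)\cdot\zeta_t\,dt.$$

*Step 3: the remainder.* The two numerators in $\zeta_t$ are jointly independent of $S_t$. Their covariances are $t(2-t)I$ and $(1-t^2)I$, and their cross-covariance is $-t(1-t)I$. Hence $\operatorname{Cov}(\zeta_t)\preceq v_tI$, where
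$$v_t:=\frac t{4(2-t)}+\frac{1-t}{4(1+t)},\qquad\bar v:=\int_0^1v_t\,dt=\log2-\frac12 .$$
Conditioning on $S_t$ gives, for every real $\mu$,
$$\mathbb E\exp\big(-\mu\,b(S_t)\cdot\zeta_t-\tfrac12\mu^2v_t|b(S_t)|^2\big)\le1 .$$
Take $\mu=\lambda\bar v/v_t$ and apply Jensen's inequality with the probability measure $(v_t/\bar v)\,dt$. This yields, for all real $\lambda$,
$$\mathbb E\exp\big(\lambda R-\lambda^2c^2Q\big)\le1,\qquad c:=\sqrt{\bar v/2}.\tag{3.2}$$

*Step 4: combination.* Apply (3.1) with parameter $\lambda(1+c)$ and (3.2) with parameter $\lambda(1+c)/c$. Hölder's inequality with weights $1/(1+c)$ and $c/(1+c)$ gives
$$\mathbb E\exp\big(\lambda\Psi-\lambda^2(1+c)^2Q\big)\le1 .$$
Since $(1+c)^2<1.72<7/4$, the choice $\lambda=2/7$ proves the lemma. ∎

**Theorem 3.3 (Fisher Information Law).** *If $\mathcal N=\{n\}$, then in every dimension*
$$\frac1{14}\inf_{\nu\in\mathcal B_n}\mathcal I_n(\nu)\ \le\ g^*\ \le\ \frac12\inf_{\nu\in\mathcal B_n}\mathcal I_n(\nu).$$
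*The constant $1/2$ is optimal. For a general set $\mathcal N$, the lower bound holds for each $n\in\mathcal N$.*

*Proof.* Replacing $X_t$ by $X_{nt}/\sqrt n$ multiplies both the entropy rate and the Fisher information by $n$. We may thus assume $n=1$.

*Lower bound.* Let $P\in\mathcal S$. The exponent in Lemma 3.2 is bounded and depends only on the path on $[0,2]$. By stationarity, (2.1), and Lemma 2.3(i),
$$\frac17\int f_b\,d\nu_1^P\le H_2(P)\le2h(P).$$
By (2.2), $\mathcal I_1(\nu_1^P)\le14\,h(P)$. Theorem 3.1 now gives the lower bound, whatever other horizons are present.

*Upper bound.* Let $\nu=\rho\gamma_1$ have finite Fisher information. We construct $P\in\mathcal S$ with $\nu_1^P=\nu$ and $h(P)\le\mathcal I_1(\nu)/2$.

Consider the law $\Pi:=\rho(X_1)\mathbb W$ on $[0,1]$. Cut the path into $m$ increment pieces of length $\Delta=1/m$. The density depends only on the sum of their endpoints, so the pieces are exchangeable under $\Pi$. In particular, the first $m-1$ pieces have the same joint law as the last $m-1$.

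Extend the sequence by drawing each new piece from the $\Pi$-conditional law of the last piece given the preceding $m-1$. The result is a stationary sequence in which any $m$ consecutive pieces have law $\Pi$. By the chain rule, each new piece adds relative entropy
$$e_m=\int\operatorname{Ent}_{\gamma_\Delta}\big(\rho(y+\cdot)\big)\,\gamma_{1-\Delta}(dy),$$
where $\operatorname{Ent}_\gamma(\phi):=\int\phi\log\big(\phi/\!\int\phi\,d\gamma\big)\,d\gamma$. The Gaussian logarithmic Sobolev inequality [13] states that
$$\operatorname{Ent}_{\gamma_\Delta}(\phi)\le\frac\Delta2\int\frac{|\nabla\phi|^2}\phi\,d\gamma_\Delta .$$
It gives $e_m\le\Delta\,\mathcal I_1(\nu)/2$, and also $H(\nu|\gamma_1)<\infty$. Lemma 2.3(iii) then produces $P_m\in\mathcal S$ with $h(P_m)\le\mathcal I_1(\nu)/2$.

The increment over a unit window aligned with the pieces has law $\nu$. The increment over any other unit window differs from an aligned one by two partial pieces. Each is bounded by a variable distributed as $\sup_{t\le\Delta}|X_t|$ under $\Pi$, which tends to zero in probability. Thus $\nu_1^{P_m}\to\nu$ weakly. Lemma 2.3(ii) supplies the required limit $P$, and Theorem 3.1 gives the upper bound.

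*Optimality.* Let $\mathcal B_1=\{\nu\}$, where $\nu$ is the translate of $\gamma_1$ by a vector $a$. Every feasible $P$ satisfies $h(P)\ge H(\nu|\gamma_1)=|a|^2/2=\mathcal I_1(\nu)/2$. ∎

**Remark 3.4 (A Finite-Memory Controller).** The lower bound is constructive. Take $n=1$. By Lemma 3.2, the payoff $C_i:=\exp\big(\frac17\int_i^{i+1}f_b(S_t)dt\big)$ can be replicated on $[i,i+2]$ with capital at most one. Let half of the capital roll over $C_0,C_2,\dots$ and the other half roll over $C_1,C_3,\dots$. The arithmetic–geometric mean inequality gives, under every model,
$$\log V_T\ge\frac1{14}\int_0^{T-1}f_b(S_t)\,dt-O(1).$$
If $\mathcal B_1$ is weakly compact, Sion's theorem [23] and (2.2) show that these controllers approach the lower bound of Theorem 3.3.

We next evaluate the bounds for a ball whose center $\hat\nu$ has finite second moment. For independent $Z\sim\hat\nu$ and $Z'\sim\gamma_n$, define
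$$\hat\nu_s:=\operatorname{Law}\big(e^{-s}Z+\sqrt{1-e^{-2s}}\,Z'\big),\qquad\tau(\varepsilon):=\inf\{s:W_2(\hat\nu,\hat\nu_s)\ge\varepsilon\}.$$
For an empirical center, $\hat\nu_s$ is an explicit Gaussian mixture.

**Corollary 3.5 (Exit-Time Formula).** *Let $\mathcal N=\{n\}$ and $\mathcal B_n=\{\nu:W_2(\nu,\hat\nu)\le\varepsilon\}$ with $\varepsilon>0$. Then*
$$\frac1{14}\Big(\frac{\varepsilon}{n\,\tau(3\varepsilon)}\Big)^2\le g^*\le\frac12\Big(\frac{\varepsilon}{n\,\tau(\varepsilon)}\Big)^2 .$$

*Proof.* By scaling, assume $n=1$, and abbreviate $H(\nu):=H(\nu|\gamma_1)$. The map $\nu\mapsto\nu_s$ is the $W_2$-gradient flow of $H$. We use the following properties [1, Chapter 11]:

- The flow is continuous in $s$ and contracts $W_2$.
- Its speed is $\mathcal I_1(\nu_s)^{1/2}$, which is nonincreasing in $s$.
- It satisfies $\frac d{ds}H(\nu_s)=-\mathcal I_1(\nu_s)$ and $\frac12\frac d{ds}W_2^2(\nu_s,\mu)\le H(\mu)-H(\nu_s)$.

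For $\nu\in\mathcal B_1$, the first two properties give
$$W_2(\hat\nu,\hat\nu_s)\le2\varepsilon+s\,\mathcal I_1(\nu)^{1/2}.$$
Hence $\mathcal I_1(\nu)^{1/2}\ge\varepsilon/\tau(3\varepsilon)$.

Conversely, integrate the last inequality in the list with $\mu=\hat\nu_s$:
$$\frac12W_2^2(\hat\nu,\hat\nu_s)\ge\int_0^s\big(H(\hat\nu_r)-H(\hat\nu_s)\big)dr\ge\frac{s^2}2\,\mathcal I_1(\hat\nu_s).$$
If $s=\tau(\varepsilon)$ is finite, then $\hat\nu_s\in\mathcal B_1$ and $\mathcal I_1(\hat\nu_s)\le(\varepsilon/s)^2$. If it is infinite, then $\gamma_1\in\mathcal B_1$. Theorem 3.3 completes the proof. ∎

### 3.3. Tractable Formulation for Several Horizons

In this subsection, $\mathcal B_n$ is the $W_2$-ball of radius $\varepsilon_n\ge0$ around a law $\hat\nu_n$ with finite second moment. The approach draws on Burg's maximum entropy principle [5] and on the Gaussian reduction used in robust linear-quadratic control [25].

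The decision variables are vectors $a_n$, symmetric matrices $\Theta_n$, and scalars $\lambda_n$. Put
$$\bar a:=\sum_nna_n,\qquad M(\omega):=I+\sum_n\frac{4\sin^2(n\omega/2)}{\omega^2}\,\Theta_n,$$
$$\Lambda:=\frac12\bar a^\top M(0)^{-1}\bar a-\frac1{4\pi}\int_{\mathbb R}\log\det M(\omega)\,d\omega,$$
$$\psi_n:=\int\Big(\lambda_n(|y|^2-\varepsilon_n^2)-\tfrac12(2\lambda_ny-a_n)^\top(2\lambda_nI-\Theta_n)^{-1}(2\lambda_ny-a_n)\Big)\hat\nu_n(dy).$$
Consider the program
$$J_{\rm cvx}:=\sup\Big\{\sum_n\psi_n-\Lambda:\ M(\omega)\succ0\ \forall\omega,\ \ \lambda_n\ge0,\ \ 2\lambda_nI\succ\Theta_n\Big\}.\tag{3.3}$$
Its objective is concave, because $\log\det$ is concave and matrix-fractional functions are convex. It has $O(|\mathcal N|d^2)$ variables and uses only the first two moments of the centers.

**Theorem 3.6 (Exact Convex Formulation).**

(i) *Each feasible point of (3.3) determines a viable moving-average controller*
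$$u_t=\bar u+\int_0^tk(t-s)\,dX_s,$$
*with $k$ supported on $[0,N]$. Under every model, its lower growth rate is at least $\sum_n\psi_n-\Lambda$, almost surely on the event*
$$\limsup_TW_2(L_{T,n},\hat\nu_n)\le\varepsilon_n\ \text{ for all }n,\qquad\operatorname{osc}_{[T-N,T]}X=o(\sqrt T).$$

(ii) *For arbitrary centers, $J_{\rm cvx}\le g^*$.*

(iii) *If the centers are Gaussian and $g^*<\infty$, then $J_{\rm cvx}=g^*$.*

*Proof.* Put $f_n(x):=a_n\cdot x-\frac12x^\top\Theta_nx$. Minimizing $f_n(x)+\lambda_n|x-y|^2$ over $x$ shows that
$$\int f_n\,d\nu\ge\psi_n-\lambda_n\big(W_2^2(\nu,\hat\nu_n)-\varepsilon_n^2\big).\tag{3.4}$$
For $\varepsilon_n>0$, Wasserstein strong duality [10] gives $\sup_{\lambda_n}\psi_n=\inf_{\nu\in\mathcal B_n}\int f_n\,d\nu$.

*Step 1: spectral factorization.* We have $M=I+\hat G$, where $G(t):=\sum_n(n-|t|)_+\Theta_n$ and $\hat G(\omega):=\int e^{-i\omega t}G(t)\,dt$. Since $G$ is integrable and $M\succ0$, the theorem of Gohberg and Krein [12] provides real integrable matrix functions $k,l$ supported on $[0,\infty)$ such that
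$$M=(I-\hat k)^*(I-\hat k),\qquad(I-\hat k)^{-1}=I+\hat l .$$
The identity $I-\hat k=(I+\hat l)^*M$ gives $k(t)=-G(t)-\int_0^\infty l(r)^\top G(t+r)\,dr$ for $t\ge0$. Thus $k$ is Lipschitz on $[0,\infty)$ and vanishes beyond $N$. The factorization also gives
$$G(t)=K(t)-k(t)\quad(t\ge0),\qquad K(t):=\int_0^\infty k(r)^\top k(r+t)\,dr.\tag{3.5}$$

The function $z\mapsto\log\det\big(I-\int_0^\infty e^{-zt}k(t)\,dt\big)$ is analytic on the closed right half-plane. There it equals $-\operatorname{tr}k(0)/z+o(1/|z|)$ at infinity. Integration around large half-discs yields $\int\log\det M\,d\omega=-2\pi\operatorname{tr}k(0)$. Setting $\bar u:=(I-\hat k(0))^{-\top}\bar a$, we obtain
$$\Lambda=\tfrac12|\bar u|^2+\tfrac12\operatorname{tr}k(0).$$

*Step 2: a pathwise identity.* Freeze $X$ outside $[0,T]$. Let $\tilde{\mathcal X}_{t,n}$ denote its increments, and put $y_t:=\int_0^Tk(t-s)\,dX_s$. Itô's formula and the stochastic Fubini theorem give
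$$\int_{\mathbb R}|y_t|^2dt=2\int_0^T\Big(\int_0^sK(s-r)\,dX_r\Big)\cdot dX_s+T\operatorname{tr}K(0).$$
The same identity holds for $\sum_n\int_{\mathbb R}\tilde{\mathcal X}_{t,n}^\top\Theta_n\tilde{\mathcal X}_{t,n}\,dt$, with $G$ in place of $K$. Subtracting and using (3.5),
$$\int_0^Ty\cdot dX-\frac12\int_{\mathbb R}|y|^2dt=-\frac12\sum_n\int_{\mathbb R}\tilde{\mathcal X}_{t,n}^\top\Theta_n\tilde{\mathcal X}_{t,n}\,dt-\frac T2\operatorname{tr}k(0).$$
The linear terms satisfy
$$\bar u\cdot\Big(X_T-\int_{\mathbb R}y\,dt\Big)=\bar a\cdot X_T=\sum_n\int_{\mathbb R}a_n\cdot\tilde{\mathcal X}_{t,n}\,dt.$$
Substitute $u=\bar u+y$ into (2.4). For $t>T$, integration by parts bounds $y_t$ by a multiple of $\operatorname{osc}_{[T-N,T]}X$, and $y_t=0$ for $t>T+N$. Hence
$$\log V_T=\sum_n\int_0^{T-n}f_n(\mathcal X_{t,n})\,dt-T\Lambda+O\big(1+\operatorname{osc}^2_{[0,N]}X+\operatorname{osc}^2_{[T-N,T]}X\big).\tag{3.6}$$
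Together with (3.4), this proves (i).

*Step 3: the conjugate of the entropy rate.* For any quadratic family $f=(f_n)$, define
$$\Gamma(f):=\sup_{P\in\mathcal S,\ h(P)<\infty}\Big(\sum_n\int f_n\,d\nu_n^P-h(P)\Big).$$
If $h(P)<\infty$, then (2.1) and stationarity show that the error term in (3.6) has bounded expectation. Also, $\mathbb E_P\log V_T\le Th(P)$. Thus $\Gamma(f)\le\Lambda$ when $M\succ0$. With (3.4) and Theorem 3.1, this proves (ii).

For the reverse inequality, take a two-sided Brownian motion $B$, and let $P$ be the law of (2.3) with
$$m_t:=(I-\hat k(0))^{-1}\bar u+\int_{-\infty}^tl(t-s)\,dB_s .$$
The relation $l=k+k*l$ shows that $l\in L^2$ and that $u_t=m_t$ for $t\ge N$. Consequently, $\mathbb E_P\log V_T/T\to\frac12\mathbb E|m_0|^2$. This limit is at least $h(P)$, by the Girsanov bound $H_T\le\frac12\mathbb E\int_0^T|m|^2dt$. Equation (3.6) now gives $\Gamma(f)=\Lambda$ whenever $M\succ0$.

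Suppose instead that $e^\top M(\omega)e<0$ for a unit vector $e$. By continuity, we may take $\omega\ne0$. Use the drift $m_t=re\cos(\omega t+\phi)$ with an independent uniform phase $\phi$. The Girsanov bound gives
$$\Gamma(f)\ge C-\frac{r^2}4\,e^\top M(\omega)e,$$
with $C$ independent of $r$. Thus $\Gamma(f)<\infty$ forces $M\succeq0$.

*Step 4: duality.* Let the centers be Gaussian. Given $P\in\mathcal S$ with $h(P)<\infty$, let $P'$ be the Gaussian law with the same mean and covariance. By (2.1), $\mathbb E_P|X_t|^2=O(t)$ as $t\downarrow0$, so $P'$ lives on continuous paths. Gaussian laws maximize differential entropy at fixed moments. Applying this to finite-dimensional marginals gives $h(P')\le h(P)$.

Gelbrich's inequality [11] gives $W_2(\nu_n^{P'},\hat\nu_n)\le W_2(\nu_n^P,\hat\nu_n)$. Therefore
$$g^*=\inf_{z\in\mathcal K}\varphi(z),$$
where $\mathcal K$ is the convex set of tuples of first and second moments of laws in the balls. Here $\varphi(z)$ is the infimum of $h$ over laws in $\mathcal S$ with moments $z$, and it is convex.

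Assume first that some $P$ with finite entropy rate satisfies every ball constraint strictly. Its covariances are nonsingular, so its moments lie in the interior of $\mathcal K$. Fenchel duality yields a family $f$ with
$$g^*=D(f):=\sum_n\inf_{\nu\in\mathcal B_n}\int f_n\,d\nu-\Gamma(f).$$
By Step 3, $M\succeq0$. For $0<\alpha<1$, the family $\alpha f$ therefore has $M\succ0$. Since $D$ is concave and $D(0)=0$,
$$J_{\rm cvx}\ge D(\alpha f)\ge\alpha g^*.$$
Letting $\alpha\uparrow1$ proves (iii) under strict feasibility.

In general, enlarging all radii by $\delta>0$ ensures strict feasibility. Thus $J_{\rm cvx}(\varepsilon)\ge J_{\rm cvx}(\varepsilon+\delta)=g^*(\varepsilon+\delta)$. By Lemma 2.3(ii) and weak lower semicontinuity of $W_2$, the last quantity tends to $g^*(\varepsilon)$ as $\delta\downarrow0$. ∎

### 3.4. The Limits of Time-Triggered Sampling

Let $\mathcal U:=\{w\ge0:\sum_iw_i\le1\}$ and $\Phi(w,r):=1+\sum_iw_i(e^{r_i}-1)$. For logarithmic utility, long-only weights, and no friction, the static problem of [14] at period $n$ has value
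$$J(n):=\frac1n\max_{w\in\mathcal U}\ \inf_{\nu\in\mathcal B_n}\int\log\Phi(w,r_n(x))\,\nu(dx).$$

**Theorem 3.7 (Time-Triggered Ceiling).** *Let $\mathcal N=\{n\}$, and suppose that every law in $\mathcal B_n$ has finite first moment. Then every viable time-triggered controller satisfies $g(\theta)\le J(n)$, whatever its sampling times and memory.*

*Proof.* Let $0=t_0<t_1<\cdots$ be the sampling times. Price ratios between them have full support in $(0,\infty)^d$ under $\mathbb W$. Viability therefore forces the weights $w_k$ chosen at time $t_k$ to lie in $\mathcal U$.

Fix $\nu\in\mathcal B_n$. Take independent $x_j\sim\nu$ and put $R_j:=r_n(x_j)$. Choose nondegenerate closed intervals $I_j\subset(jn-\frac n{2j},jn)$ containing no sampling time. Let $q$ be the continuous path that starts at zero, moves linearly by $R_j$ across $I_j$, and is constant elsewhere.

Independently, let $dZ=-\alpha(t)Z\,dt+dB$ with $Z_0=0$. Here $\alpha\ge1$ is deterministic, finite, and nondecreasing. For $t\ge1$ we have $\mathbb E|Z_t|^2\le d/\alpha(t-1)$. Choosing $\alpha$ to grow fast enough ensures that, almost surely,
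$$\sum_k|Z_{t_k}|<\infty,\qquad\int_0^\infty|Z_t|\,dt<\infty.\tag{3.7}$$
Define $X$ by requiring the cumulative log-return to be $q+\sigma Z$. This process has the form (2.3), so its law is a model. For $(j-1)n<t<jn-\frac n{2j}$,
$$\mathcal X_{t,n}=x_j+Z_{t+n}-Z_t .$$
The strong law and (3.7) give $L_{T,n}\to\nu$ weakly. The model is thus consistent.

For $w\in\mathcal U$, the function $\log\Phi(w,\cdot)$ is 1-Lipschitz in the maximum norm. By (3.7), $\log V_{t_K}$ stays within an almost surely finite distance of $\log\tilde V_K$, where
$$\tilde V_K:=\prod_{k<K}\Phi(w_k,q_{t_{k+1}}-q_{t_k}).$$
Let $w^\nu$ maximize $\mathbb E\log\Phi(w,R_1)$ over $\mathcal U$. The Kelly optimality conditions [6, Chapter 16] state that
$$\mathbb E\big[1/\Phi(w^\nu,R_1)\big]\le1,\qquad\mathbb E\big[e^{R_{1,i}}/\Phi(w^\nu,R_1)\big]\le1\quad(i=1,\dots,d).$$
The history at time $t_k$ is independent of the $R_j$ whose intervals lie after $t_k$. Hence
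$$\tilde V_K\Big/\prod_{j:\,I_j\subset[0,t_K]}\Phi(w^\nu,R_j)$$
is a nonnegative supermartingale and is almost surely bounded. The strong law gives $g(\theta)\le\frac1n\max_w\mathbb E\log\Phi(w,R_1)$.

Finally, take the infimum over $\nu$. The objective is affine in $\nu$, and it is continuous and concave on the compact set $\mathcal U$. The minimax theorem [23] identifies the result with $J(n)$. ∎

## 4. Illustrative Examples

### 4.1. The Value of a Variance Ratio

Let $d=1$ and $\mathcal N=\{n\}$. Take the $W_2$-ball of radius $\varepsilon$ around the centered Gaussian law of variance $\varrho_0n$. Suppose that
$$\varrho:=\big(\sqrt{\varrho_0}+\varepsilon/\sqrt n\big)^2\in(0,1),$$
so that every law in the ball has variance ratio at most $\varrho$.

Under the center, the expected gross return is $e^{\sigma^2n(\varrho_0-1)/2}<1$. Hence $J(n)=0$. By Theorem 3.7, no time-triggered controller guarantees positive growth.

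In (3.3), symmetry and concavity allow us to take $a_n=0$. Writing $\Theta_n=\vartheta/n^2$, Theorem 3.6 gives
$$ng^*=\sup_{\vartheta\ge0}\Big(F(\vartheta)-\frac{\vartheta\varrho}2\Big),\qquad F(\vartheta):=\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\vartheta\,\frac{4\sin^2(\omega/2)}{\omega^2}\Big)d\omega .$$
As $\vartheta\downarrow0$, Parseval's identity gives $F(\vartheta)=\vartheta/2-\vartheta^2/6+O(\vartheta^3)$.

For large $\vartheta$, substitute $\omega=\sqrt\vartheta\,s$ and average the rapidly oscillating sine. This is justified by the integrable bound $\log(1+4/s^2)$. Since $\int\log(1+a^2/s^2)\,ds=2\pi|a|$, we get $F(\vartheta)\sim2\sqrt\vartheta/\pi$. Therefore
$$g^*\sim\frac{3(1-\varrho)^2}{8n}\quad(\varrho\uparrow1),\qquad g^*\sim\frac2{\pi^2\varrho\,n}\quad(\varrho\downarrow0).$$

The minimax rate is thus unbounded while the static value remains zero. For $\varepsilon=0$, the Fisher information is $(1-\varrho)^2/(n\varrho)$. It follows that the constant $1/14$ in Theorem 3.3 cannot be replaced by any number greater than $2/\pi^2$.

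### 4.2. Why Relative Entropy Is Not Enough

Lemma 2.3(i) and Theorem 3.1 immediately give $g^*\ge\inf_{\nu\in\mathcal B_n}H(\nu|\gamma_n)/n$. This elementary bound can be of the wrong order.

Take $d=n=1$ and $\mathcal B_1=\{\nu\}$, where $d\nu/d\gamma_1=1+\frac12\sin(\kappa x)$. Then
$$H(\nu|\gamma_1)\le\frac14\int\sin^2(\kappa x)\,d\gamma_1\le\frac18,\qquad\mathcal I_1(\nu)\ge\frac{\kappa^2}6\int\cos^2(\kappa x)\,d\gamma_1\ge\frac{\kappa^2}{12}.$$
Theorem 3.3 gives $g^*\ge\kappa^2/168$. Maintaining fine structure in a histogram of overlapping windows requires a large drift, which a controller can exploit.

## 5. Conclusion

With known quadratic variation and no friction, the growth that multi-horizon ambiguity sets can certify is exactly a minimum entropy rate. For one horizon, it is comparable to the least relative Fisher information, with constants independent of the dimension and of the ambiguity set. For several 2-Wasserstein balls with Gaussian centers, a finite-dimensional convex program computes it. An event-triggered controller attains the minimax rate, whereas with one horizon no deterministic sampling schedule improves on the static sampled-data value.

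Three questions remain open. The optimal lower constant in Theorem 3.3 lies in $[1/14,\,2/\pi^2]$. We have no matching Fisher-type upper bound for several non-Gaussian horizons. Finally, our controllers have no uniform limit on leverage or sampling rate, so friction and uncertain volatility require a separate analysis.
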